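# Learning Expressions over Nilpotent and Nonsolvable Groups: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Gavaldà, Tesson, and Thérien on learning over a finite group $G$: expressions over $G$ are efficiently learnable when $G$ is nilpotent, and at least as hard to learn as $\mathrm{NC}^1$ circuits when $G$ is nonsolvable. For nilpotent groups we obtain the same query and time bounds without a normal form or any rewriting of expressions. For nonsolvable groups we give one direct reduction, which uses no simple groups and repairs a step of the original argument. Both proofs apply to programs as well.

## 1 Introduction

Gavaldà, Tesson, and Thérien [GTT05] asked how the structure of a finite monoid governs the cost of learning an unknown product of variables and constants. Their main theorem concerns a finite group $G$ and has two halves.

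- If $G$ is nilpotent of class $k$, expressions in $n$ variables can be learned properly with $(|G|n)^k$ Evaluation queries in time $n^k|G|^{O(|G|^k)}$. Nonproper learning takes time $(|G|n)^{O(k)}$. (Theorems 6 and 7 there, and Theorem 34 for programs.)
- If $G$ is nonsolvable, expressions cannot be learned in polynomial time from Evaluation and Equivalence queries unless $\mathrm{NC}^1$ circuits can. The same holds for PAC-prediction with Evaluation queries. (Corollary 23 there, and the remark following it.)

We prove both halves in full, using only elementary group theory. The results of [GTT05] on special solvable groups and on aperiodic monoids are not treated here.

The original proof of the first half sorts every expression into a normal form made of commutator trees. A second route goes through universal algebra. One decomposes a function into absorbing factors, as in [Kom17, Lemma 2.1], and applies the theorem of Aichinger and Ecker [AE06] that groups of class $k$ are $k$-supernilpotent. The simplified proof of that theorem by Stanovský and Vojtěchovský [SV22] also sorts commutators, with a lexicographic measure to show that the sorting stops. The related problem of testing equivalence of expressions is solved in [BL04].

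We keep the interpolation recursion of [GTT05, Kom17] and change its analysis. We regard a whole run of the learner as an operator acting on its error. This operator fixes the final error, yet it pushes every function one step down the lower central series. So the final error is trivial. Neither a normal form nor a separate uniqueness theorem is needed. The ingredients are classical: maps that divide a word by one of its restrictions belong to Higman's technique of deleting variables (see [Neu67, Chapter 3]), and the description of the lower central quotients by generators is textbook material.

The original proof of the second half passes through inducible subgroups, simple groups, functional completeness, programs, and boolean programs, and then invokes Barrington's theorem. One step [GTT05, Theorem 21] has the derived series arrive at a simple nonabelian subgroup. This can fail: $\mathrm{SL}_2(5)$ is its own commutator subgroup and has no such subgroup.

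We work in $G$ throughout. Two rules, which are Barrington's gates for NOT and AND [Bar89], serve both to turn an arbitrary group element into a bit and to evaluate a circuit on those bits. Interpolation by conjugates and commutators goes back to Maurer and Rhodes [MR65], and two-valued unary polynomials are familiar from tame congruence theory [HM88]. Related reductions for equations and identities appear in [GR02, HLMS07]. We assume none of these results.

Section 2 fixes the definitions. Sections 3 and 4 treat nilpotent and nonsolvable groups, and Section 5 treats programs.

## 2 Preliminaries

### 2.1 Algebraic Background and Notation

All groups are finite, $e$ is the identity, and $|G|\ge 2$. We write $[a,b]=a^{-1}b^{-1}ab$. Commutators of *weight* $j$ are defined by $[u_1]=u_1$ and $[u_1,\dots,u_j]=[[u_1,\dots,u_{j-1}],u_j]$. A group is *nilpotent of class $k$* if all its commutators of weight $k+1$ equal $e$.

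Let $P$ be such a group, with a chosen set of generators. Let $P_j$ be generated by the commutators of weight at least $j$ in these generators, so that
$$P=P_1\supseteq P_2\supseteq\dots\supseteq P_{k+1}=\{e\}.$$
If $c$ is one of the commutators generating $P_j$ and $u$ is a generator of $P$, then $u^{-1}cu=c[c,u]$ and $[c,u]\in P_{j+1}$. Thus every $P_j$ is normal, and $c$ is central modulo $P_{j+1}$. In particular, *$P_j/P_{j+1}$ is Abelian and is generated by the commutators of weight $j$ in the generators.* This is all we use about nilpotency.

### 2.2 Expressions and Programs over Groups

A *letter* is a constant from $G$ or one of the variables $x_1,\dots,x_n$, where $n\ge1$. An *expression* is a string of letters, and it computes a function $G^n\to G$ by substitution and multiplication. A *program* may also use letters $u(x_i)$, where $u:G\to G$ is any function.

We abbreviate $|G|-1$ copies of an expression $E$ by $E^{-1}$. Under pointwise multiplication, the functions computed by expressions form a group generated by the letters.

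### 2.3 Learning Expressions: Problem Statement

The learner knows $G$, $n$, and a bound $m$ on the length of an expression for the target $f$. An *Evaluation query* obtains $f(w)$ for a chosen $w$; for boolean targets it is called a *Membership query*. An *Equivalence query* proposes a hypothesis, and obtains either Yes or a pair $(w,f(w))$ on which the hypothesis errs [Ang88]. The learner must output a hypothesis equal to $f$. Learning is *proper* if hypotheses are expressions. Otherwise any representation that can be evaluated in polynomial time is allowed.

In *PAC-prediction with queries* [AK95], the learner has Evaluation queries and labelled examples from an unknown distribution. It must predict the value at a fresh point from that distribution with error probability at most $\varepsilon$, and its time may also depend polynomially on $1/\varepsilon$.

For the exact time bounds we use a unit-cost random access machine, and specify a query by its coordinates different from $e$.

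## 3 Nilpotent Groups

Let $G$ be nilpotent of class $k$, and let $P$ be the group of functions $G^n\to G$ computed by expressions. Commutators are evaluated pointwise, so $P$ is also nilpotent of class $k$. Define the subgroups $P_j$ with the letters as generators.

For a set $S$ of variables, let $r_Sg$ be the function obtained from $g$ by substituting $e$ for each variable outside $S$. The map $r_S$ is an endomorphism of $P$. It sends letters to letters, so it maps each $P_j$ into itself. Moreover $r_Sr_T=r_{S\cap T}$, so these maps commute.

A learner with hypothesis $h$ and target $f$ has *error* $g=h^{-1}f$. Appending $r_Sg$ to the hypothesis changes the error to
$$\delta_S(g)=(r_Sg)^{-1}g .$$
Our learner starts with $h=e$ and does this once for every set of at most $k$ variables. List these sets as $S_1=\emptyset,S_2,\dots,S_p$ by nondecreasing size. The successive errors and corrections are
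$$g_0=f,\qquad g_i=\delta_{S_i}(g_{i-1}),\qquad c_i=r_{S_i}g_{i-1},$$
and $f=c_1\cdots c_i\,g_i$ for every $i$.

**Lemma 1.** *For every $f\in P$ we have $g_p=e$, that is, $f=c_1\cdots c_p$.*

*Proof.* From the definitions, $r_S\delta_S(g)=e$ and $r_S\delta_T(g)=\delta_T(r_Sg)$. So step $i$ makes the error trivial on $S_i$, and later steps keep it so:
$$r_{S_i}g_l=e\qquad\text{for all } l\ge i. \tag{1}$$
Hence every $\delta_{S_i}$ fixes $g_p$, and so does $\Delta=\delta_{S_p}\circ\dots\circ\delta_{S_1}$.

Let $j\le k$. On the Abelian group $P_j/P_{j+1}$, written additively, $\Delta$ induces the product of commuting endomorphisms
$$(1-r_{S_p})\cdots(1-r_{S_1}).$$
A commutator of $j$ letters involves at most $k$ variables, so some $r_{S_i}$ fixes it, and the product annihilates it. Since these commutators generate the quotient, $\Delta(P_j)\subseteq P_{j+1}$. Therefore $g_p=\Delta^k(g_p)\in P_{k+1}=\{e\}$. $\square$

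**Theorem 2.** *Let $G$ be nilpotent of class $k$. With at most $(|G|n)^k$ Evaluation queries, expressions over $G$ can be learned nonproperly in time $n^k|G|^{O(k)}$, and properly in time $n^k|G|^{O(|G|^k)}$.*

*Proof.* Query every input that has at most $k$ coordinates different from $e$. Each is described by $k$ pairs (position, value), with repetitions allowed, so there are at most $(|G|n)^k$ queries. The answers give the table of every $r_{S_i}f$.

Apply $r_{S_i}$ to $g_{i-1}=(c_1\cdots c_{i-1})^{-1}f$. A factor $c_l$ with $S_l\subseteq S_i$ is unchanged. Any other factor becomes $r_{S_i\cap S_l}\,g_{l-1}$, which is $e$ by (1), because $S_i\cap S_l$ precedes $S_l$. Thus
$$c_i=\Big(\prod_{l:\,S_l\subsetneq S_i}c_l\Big)^{-1}r_{S_i}f ,$$
with the factors in increasing order of $l$. There are fewer than $2^k$ factors, and the table of $c_i$ over the variables in $S_i$ has at most $|G|^k$ entries. As $p\le n^k+1$, we can compute all the tables in time $n^k|G|^{O(k)}$. By Lemma 1 they represent $f$, which proves the nonproper claim.

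Each $c_i$ lies in $r_{S_i}P$, so it is computed by an expression in the variables of $S_i$. Find one by breadth-first search on tables, starting from $e$ and multiplying by one letter at a time. There are at most $|G|^{|G|^k}$ tables, so each search takes time $|G|^{O(|G|^k)}$. Output the concatenation of the $p$ expressions found. $\square$

## 4 Hardness of Nonsolvable Groups

Let $G$ be nonsolvable. A learner may query any point of $G^n$, so our simulation of a circuit must have a known value at every point. We first choose a subgroup $H$ in which to compute, and a subgroup $C$ whose elements will be read as 0.

**Lemma 3.** *There are subgroups $H$ and $C$ of $G$ such that $H=[H,H]$, $H\not\subseteq C$, and for every $y\in G\setminus C$, each element of $H$ is a product of conjugates of $y$.*

*Proof.* Let $H$ be minimal among the nonsolvable normal subgroups of $G$. Its commutator subgroup is another such subgroup, so $H=[H,H]$. Let $R$ be the largest solvable normal subgroup of $G$, and let $C$ be the subgroup of elements that commute with all of $H$ modulo $R$. Since $[H,H]=H\not\subseteq R$, we have $H\not\subseteq C$.

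For $y\notin C$, the products of conjugates of $y$ form a normal subgroup $N$. The normal subgroup $N\cap H$ contains $[y,h]$ for all $h\in H$, so it is not contained in $R$. It is therefore nonsolvable, and equals $H$ by minimality. $\square$

Put $\pi(y)=0$ for $y\in C$ and $\pi(y)=1$ otherwise, and apply $\pi$ to vectors coordinatewise. Circuits have NOT gates and binary AND gates. Eliminating OR gates changes depth only by a constant factor.

**Lemma 4.** *There is a constant $K$, depending only on $G$, with the following property. For every $n$-input circuit $\varphi$ of depth $d$ and every $h\in H$, some expression $E$ of length at most $K^{d+1}$ satisfies*
$$E(w)=h^{\varphi(\pi(w))}\qquad\text{for all } w\in G^n,$$
*where $h^0=e$ and $h^1=h$.*

*Proof.* Call a pair $(A,B)$ of sets of inputs *separable* if, for each $h\in H$, some expression $E_h$ equals $e$ on $A$ and $h$ on $B$. There are two rules.

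- **NOT.** If $(A,B)$ is separable, so is $(B,A)$. Use $hE_h^{-1}$.
- **AND.** If $(A,B)$ and $(A',B')$ are separable, by expressions $E_h$ and $E'_h$, so is $(A\cup A',\,B\cap B')$. Since $H=[H,H]$, we can write $h=\prod_t[a_t,b_t]$ with $a_t,b_t\in H$. Use $\prod_t[E_{a_t},E'_{b_t}]$.

Fixing one such factorization for each $h$, either rule multiplies the maximum length of the expressions by at most a constant.

First take a single variable $x$. If $c\in C$ and $y\notin C$, then $c^{-1}y\notin C$, so any $h\in H$ is a product of conjugates of $c^{-1}y$. Replacing $c^{-1}y$ by $c^{-1}x$ in that product shows that $(\{c\},\{y\})$ is separable. The AND rule over all $c\in C$, followed by NOT, separates $(\{y\},C)$. The AND rule over all $y\notin C$, followed by NOT, then separates $(C,G\setminus C)$.

Now associate with each gate of $\varphi$ the pair $(A,B)$ consisting of those $w\in G^n$ for which the gate has value 0, respectively 1, on input $\pi(w)$. We have just separated the pairs of the input gates by expressions of constant length. The two rules handle the remaining gates, at a constant factor in length per level. $\square$

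We say that $\mathrm{NC}^1$ *circuits are learnable* in a model if circuits with $n$ inputs and depth at most $d$ can be learned in that model in time polynomial in $n$ and $2^d$.

**Theorem 5.** *Let $G$ be nonsolvable. If expressions over $G$ are learnable in polynomial time from Evaluation and Equivalence queries, even nonproperly, then $\mathrm{NC}^1$ circuits are learnable from Membership and Equivalence queries. The same implication holds for PAC-prediction with queries.*

*Proof.* Fix $h\in H\setminus C$. Encode $z\in\{0,1\}^n$ as $h^z=(h^{z_1},\dots,h^{z_n})$, so that $\pi(h^z)=z$. To learn a circuit $\varphi$ of depth at most $d$, run the learner for $G$ with $m=K^{d+1}$. We answer its queries according to the expression $E$ of Lemma 4, which we never need to construct.

- For an Evaluation query $w$, ask for $b=\varphi(\pi(w))$ and return $h^b$.
- For an Equivalence query $F$, propose the boolean hypothesis $z\mapsto\pi(F(h^z))$. If it is accepted, stop. A counterexample $z$ with label $b$ satisfies $\pi(F(h^z))\ne b$, so $F(h^z)\ne h^b=E(h^z)$. Return $(h^z,h^b)$.

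If the learner halts with $F$ equivalent to $E$, then $z\mapsto\pi(F(h^z))$ is $\varphi$. The total time is polynomial in $n$ and $K^{d+1}$, hence in $n$ and $2^d$.

For prediction, answer Evaluation queries as above. Replace each example $(z,b)$ by $(h^z,h^b)$ and the fresh point $z$ by $h^z$, and apply $\pi$ to the prediction. A correct prediction of $E(h^z)$ gives a correct prediction of $\varphi(z)$. $\square$

The cryptographic consequence follows as in [GTT05]. Angluin and Kharitonov [AK95] proved that boolean formulas are not polynomial-time predictable with Membership queries if any of three problems is intractable: testing quadratic residuosity modulo a composite, inverting RSA, or factoring Blum integers. A formula of size $s$ has an equivalent circuit of depth $O(\log s)$ [Spi71], and exact learning implies prediction with Membership queries [Ang88]. This gives:

**Corollary 6.** *Under any of these three assumptions, expressions over a nonsolvable group are not polynomial-time learnable in either model.*

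## 5 Learning Programs over Groups

**Theorem 7.** *Theorems 2 and 5 and Corollary 6 hold with programs in place of expressions, with the same bounds.*

*Proof.* Apart from the size of the search, Section 3 uses only two facts about letters: each involves at most one variable, and substituting $e$ for that variable gives a letter. Both hold for the letters $u(x_i)$. The search now has at most $|G|+k|G|^{|G|}$ letters to try at each table, so it still takes time $|G|^{O(|G|^k)}$.

For hardness, every expression is a program of the same length. A learner for programs is therefore a nonproper learner for expressions, and Theorem 5 applies. $\square$

## References

[AE06] E. Aichinger and J. Ecker. Every $(k+1)$-affine complete nilpotent group of class $k$ is affine complete. *International Journal of Algebra and Computation*, 16(2):259–274, 2006.

[AK95] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.

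[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[Bar89] D.A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$. *Journal of Computer and System Sciences*, 38(1):150–164, 1989.

[BL04] S. Burris and J. Lawrence. Results on the equivalence problem for finite groups. *Algebra Universalis*, 52:495–500, 2004.

[GR02] M. Goldmann and A. Russell. The complexity of solving equations over finite groups. *Information and Computation*, 178(1):253–262, 2002.

[GTT05] R. Gavaldà, P. Tesson, and D. Thérien. Learning expressions and programs over monoids. Version of June 21, 2005.

[HLMS07] G. Horváth, J. Lawrence, L. Mérai, and C. Szabó. The complexity of the equivalence problem for nonsolvable groups. *Bulletin of the London Mathematical Society*, 39(3):433–438, 2007.

[HM88] D. Hobby and R. McKenzie. *The Structure of Finite Algebras*. Contemporary Mathematics 76, American Mathematical Society, 1988.

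[Kom17] M. Kompatscher. The equation solvability problem over supernilpotent algebras with Mal'cev term. arXiv:1710.03083, 2017.

[MR65] W.D. Maurer and J.L. Rhodes. A property of finite simple non-abelian groups. *Proceedings of the American Mathematical Society*, 16:552–554, 1965.

[Neu67] H. Neumann. *Varieties of Groups*. Springer-Verlag, 1967.

[Spi71] P.M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *Proc. 4th Hawaii International Conference on System Sciences*, pages 525–527, 1971.

[SV22] D. Stanovský and P. Vojtěchovský. Supernilpotent groups and 3-supernilpotent loops. arXiv:2209.08128, 2022.
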